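# The Gradient Complexity of Regression with Sparse Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each example activates at most $\kappa$ of $n$ features, the BOOM algorithm of Mukherjee, Canini, Frongillo and Singer has normalized error $O(\kappa/t^2)$ after $t$ gradients. We ask whether gradients can do better on such data, and answer the question for the squared loss with an optional 1-norm penalty. Up to logarithmic factors, the optimal deterministic error is $\min\{\kappa/t^2,\ n/t^3,\ \kappa n/t^4\}$ until $t\approx\sqrt{\kappa n}$, at which point high accuracy becomes attainable. The optimal randomized error is $\kappa/t^3$, and high accuracy becomes attainable at $t\approx\kappa$. BOOM is optimal among deterministic methods, up to a constant, for its first $\Omega(\min\{\sqrt n,n/\kappa\})$ iterations. Randomization, however, gives an exponential saving already with two features per example.

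**Keywords:** accelerated gradient, oracle complexity, factor width, randomization.

## 1 Introduction

Large linear models are often trained on examples that activate only a handful of features. Batch methods exploit this through their step sizes. If no example has more than $\kappa$ active features and $L_j$ bounds the curvature along coordinate $j$, then all coordinates can safely move at once with steps $1/(\kappa L_j)$. Mukherjee et al. [16] added momentum to this update. Their algorithm, BOOM, has error $O(\kappa/t^2)\sum_jL_jw_j^{*2}$ after $t$ gradients, where $\mathbf w^*$ is the optimum. Later step size rules [10] adapt better to uneven data, but have the same worst case when every coordinate is updated.

The rate $1/t^2$ is optimal for smooth convex functions at large [17,18]. Is it optimal on the data for which BOOM was designed? The classical argument does not say. Its tridiagonal quadratic comes from 2-sparse examples, but three matrix-vector products reveal any tridiagonal matrix [8]. One hides the matrix by a rotation, which destroys the sparsity. Conversely, sparse Hessian recovery does not solve the problem, since the Hessian is dense once every pair of features has occurred together.

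Let $Q_{\rm det}$ and $Q_{\rm rand}$ be the numbers of gradients that the best deterministic and randomized methods need to reach error $\epsilon\sum_jL_jw_j^{*2}$ for the squared loss. For all $2\le\kappa\le n$ and $0<\epsilon\le1/4$ we prove that, up to powers of $\log(n/\epsilon)$,

$$Q_{\rm det}=\tilde\Theta\Big(\min\Big\{(\kappa/\epsilon)^{1/2},\ (n/\epsilon)^{1/3},\ (\kappa n/\epsilon)^{1/4},\ (\kappa n)^{1/2}\Big\}\Big),\tag{1}$$

$$Q_{\rm rand}=\tilde\Theta\Big(\min\Big\{(\kappa/\epsilon)^{1/3},\ \kappa\Big\}\Big).\tag{2}$$

For $\kappa\le\sqrt n$, the best deterministic error thus follows BOOM's bound until $t\approx\sqrt n$, decays as $t^{-4}$ until $t\approx\sqrt{\kappa n}$, and then collapses. For $\kappa=2$ and $\epsilon=1/n$, deterministic methods need about $\sqrt n$ gradients while randomized methods need polylogarithmically many. These are statements about information. Our algorithms use unrestricted computation and memory between queries.

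The closest lower bound is due to Braverman et al. [6]. They showed that dense regression in dimension $d$ needs $\tilde\Omega(d)$ gradients at high accuracy, which accounts for the term $\kappa$ in (2). Recent sharp bounds in terms of the condition number [9,19] concern unstructured matrices. On the algorithmic side, the first term of (1) is BOOM's, and rates like the second are known for quadratics of bounded trace [15].

The closest algorithm is the matrix-dictionary recovery of Jambulapati et al. [12], which learns a spectral approximation of a matrix in a finitely generated cone from its products. For constant $\kappa$ the upper bound in (2) is essentially theirs, and we borrow their combination of continuation with matrix multiplicative weights. We obtain the optimal dependence on $\kappa$ and $\epsilon$. Amsel et al. [1] showed that randomized Frobenius-norm approximation needs only about the square root of the entropy of the matrix family. The term $\sqrt{\kappa n}$ has a similar origin, although our algorithm is deterministic and must control relative error. Our main contributions are the deterministic lower bound, the last two upper bounds in (1), and the rate $\kappa/t^3$.

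Sec. 2 fixes the model. Sec. 3 shows how to use momentum with a metric that is wrong in a few directions, and Sec. 4 learns such a metric from gradients. Sec. 5 gives the lower bounds, and Sec. 6 lists open questions. The lemmas are proved in the appendix.

## 2 Problem Setting

A dataset consists of any number of pairs $(\mathbf x_i,y_i)\in\mathbb R^n\times\mathbb R$, where each $\mathbf x_i$ has at most $\kappa$ non-zero entries. The objective is

$$\mathcal L(\mathbf w)=\mathcal F(\mathbf w)+\lambda_1\|\mathbf w\|_1,\qquad\mathcal F(\mathbf w)=\tfrac12\sum_i(\langle\mathbf w,\mathbf x_i\rangle-y_i)^2 .$$

A method is given $n,\kappa,\lambda_1$ and positive bounds $L_j\ge\sum_ix_{i,j}^2$. A query at $\mathbf w$ returns $\mathcal F(\mathbf w)$ and $\nabla\mathcal F(\mathbf w)$. The output is an *$\epsilon$-solution* if

$$\mathcal L(\mathbf w)-\mathcal L(\mathbf w^*)\le\epsilon\sum_jL_jw_j^{*2}$$

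for every minimizer $\mathbf w^*$. For a randomized method, the left side is averaged over its coins. We define $Q_{\rm det}$ and $Q_{\rm rand}$ as the least query budgets that guarantee an $\epsilon$-solution on every instance. Features are real, since with integer features the digits of one exact gradient can encode the whole Hessian.

Let $\mathcal C_s$ be the convex cone generated by the matrices $\mathbf x\mathbf x^\top$ with $s$-sparse $\mathbf x$. These are the matrices of *factor width* at most $s$ [5]. We write $\|\mathbf z\|_A^2=\mathbf z^\top A\mathbf z$, use $\|\cdot\|$ for the Euclidean and operator norms, and denote positive absolute constants by $c$ and $C$.

For the upper bounds we rescale the coordinates so that $L_j=1$. The penalty becomes a known weighted 1-norm $\psi$. The Hessian $H=\sum_i\mathbf x_i\mathbf x_i^\top$ satisfies

$$H\in\mathcal C_\kappa,\qquad H_{jj}\le1,\qquad H\preceq\kappa I,$$

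the last by Cauchy–Schwarz. After a query at $\mathbf 0$, each query yields one product with $H$. Optimality of $\mathbf w^*$ gives $\langle\nabla\mathcal F(\mathbf w^*),\mathbf w^*\rangle=-\psi(\mathbf w^*)$, and therefore

$$\mathcal L(\mathbf 0)-\mathcal L(\mathbf w^*)\le(\kappa/2)\|\mathbf w^*\|^2.\tag{3}$$

## 3 Momentum with an Imperfect Metric

A deterministic method cannot rule out unusual curvature in directions orthogonal to all its queries. We therefore need a solver that tolerates a few bad directions and pays for them only once. The next lemma provides one, by a progress-or-learn argument in the spirit of [13].

**Lemma 1.** *Let $A,P\succ0$, with $P$ known and $A$ accessible through products. Suppose that the eigenvalues of $P^{-1}A$ lie in $[1/K,K]$, where $K\ge2$, and that at most $r$ of them lie outside $[1/4,4]$. Consider $k$ adaptively chosen problems*
$$\mathbf z^*=\arg\min_{\mathbf z}\ \tfrac12\|\mathbf z\|_A^2+h(\mathbf z),$$
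*each with a known finite convex $h$. For $0<\eta<1$, a deterministic method solves each to accuracy $\|\mathbf z-\mathbf z^*\|_A\le\eta\|\mathbf z^*\|_A$, using $O((k+r\log K)\log(K/\eta))$ products in total.*

Fix $\mu\in[\epsilon,\kappa]$, and suppose we hold such a $P$ for $A=H+\mu I$, with $K$ polynomial in $n/\epsilon$. Following Güler [11], we apply momentum to the envelope

$$\mathcal M(\mathbf w)=\min_{\mathbf z}\ \mathcal L(\mathbf z)-\mathcal L(\mathbf w^*)+\tfrac\mu2\|\mathbf z-\mathbf w\|^2 .$$

Let $p(\mathbf w)$ be the minimizing $\mathbf z$. The map $p$ is nonexpansive and fixes $\mathbf w^*$. The function $\mathcal M$ is convex, has minimum $0$ at $\mathbf w^*$, and has the $\mu$-Lipschitz gradient $\mu(\mathbf w-p(\mathbf w))$. Since $A$ has polynomial condition number, Lemma 1 evaluates $p$ to any inverse-polynomial relative Euclidean error $\eta$.

Start from $\mathbf w_0=\mathbf v_0=\mathbf 0$, put $\alpha_i=2/(i+2)$, and iterate for $0\le i<T$:

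$$\mathbf y_i=(1-\alpha_i)\mathbf w_i+\alpha_i\mathbf v_i,\qquad\mathbf w_{i+1}=p(\mathbf y_i)+\boldsymbol\xi_i,\qquad\mathbf v_{i+1}=\mathbf v_i+\frac{\mathbf w_{i+1}-\mathbf y_i}{\alpha_i}.$$

Here $\|\boldsymbol\xi_i\|\le\eta\|p(\mathbf y_i)\|$. Define $\Gamma_0=\|\mathbf w^*\|^2$ and

$$\Gamma_{i+1}=\frac{2\mathcal M(\mathbf w_{i+1})}{\mu\alpha_i^2}+\|\mathbf v_{i+1}-\mathbf w^*\|^2 .$$

When $\boldsymbol\xi_i=\mathbf 0$, the standard one-step inequality for accelerated gradient [21] states that $\Gamma_{i+1}\le\Gamma_i$. The function $\sqrt{2\mathcal M/\mu}$ is 1-Lipschitz because $\|\nabla\mathcal M\|^2\le2\mu\mathcal M$. Hence in general

$$\sqrt{\Gamma_{i+1}}\le\sqrt{\Gamma_i}+\sqrt2\,\|\boldsymbol\xi_i\|/\alpha_i .$$

Both $\mathbf w_i$ and $\mathbf y_i$ are convex combinations of $\mathbf v_0,\dots,\mathbf v_i$. As long as $\Gamma_0,\dots,\Gamma_i\le4\|\mathbf w^*\|^2$, their images under $p$ therefore have norm at most $3\|\mathbf w^*\|$. Since $\sum_{i<T}1/\alpha_i\le T^2$, the choice $\eta\le1/(5T^2)$ preserves this bound on $\Gamma$ throughout. It follows that $\mathcal M(\mathbf w_T)\le8\mu\|\mathbf w^*\|^2/T^2$.

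Finally, compute $\mathbf z\approx p(\mathbf w_T)$ and take one proximal gradient step from $\mathbf z$ with step size $1/\kappa$. By [4, Lemma 2.3], the resulting point $\mathbf z^+$ satisfies $\mathcal L(\mathbf z^+)\le\mathcal L(\mathbf u)+\frac\kappa2\|\mathbf z-\mathbf u\|^2$ for every $\mathbf u$. With $\mathbf u=p(\mathbf w_T)$ we get

$$\mathcal L(\mathbf z^+)-\mathcal L(\mathbf w^*)\le\big(8\mu/T^2+\tfrac92\kappa\eta^2\big)\|\mathbf w^*\|^2 .$$

Taking $T=\lceil4\sqrt{\mu/\epsilon}\rceil$ and $\eta=\min\{1/(5T^2),\sqrt{\epsilon/\kappa}/3\}$ proves the following.

**Proposition 1.** *Given $P$ as above, an $\epsilon$-solution can be found deterministically with $\tilde O(\sqrt{\mu/\epsilon}+r)$ queries.*

## 4 Learning the Metric

The cost of learning $H+\mu I$ will depend on its factor width, which can be far smaller than $\kappa$. Randomly dropping features is known to act as a ridge penalty [22]. Read in reverse, this says that a ridge penalty makes the examples sparser.

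**Lemma 2.** *For $0<\mu\le\kappa$ we have $H+\mu I\in\mathcal C_s$, where $s=\min\{\kappa,\lceil1+\kappa/\mu\rceil\}\le\min\{\kappa,3\kappa/\mu\}$.*

*Continuation.* Let $A_\ell=H+2^\ell\mu I\in\mathcal C_s$, with $\ell$ running from $\lceil\log_2(\kappa/\mu)\rceil$ down to $0$. At the top level, $P=2^\ell\mu I$ satisfies $P\preceq A_\ell\preceq2P$. Moreover $A_{\ell+1}/2\preceq A_\ell\preceq A_{\ell+1}$. So if $P^{-1}A_{\ell+1}$ has at most $r$ eigenvalues outside $[1/2,2]$, then $P^{-1}A_\ell$ has at most $r$ outside $[1/4,4]$.

It remains to design a *refinement* that shrinks $[1/4,4]$ back to $[1/2,2]$ for a given $A\in\mathcal C_s$. Below, $\tilde A=P^{-1/2}AP^{-1/2}$ and

$$\mathcal K(K)=\{P^{-1/2}MP^{-1/2}:M\in\mathcal C_s,\ M\preceq KP\}.$$

Every member of $\mathcal K(K)$ is a sum of terms $\mathbf a\mathbf a^\top$, with each $\mathbf a$ in one of $\binom ns$ known subspaces of dimension $s$.

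*Randomized refinement.* Here we maintain $r=0$, so $\tilde A\in\mathcal K(4)$ and $\tilde A\succeq I/4$. We use matrix multiplicative weights [2,12]. Put $\delta=1/500$ and $\tau=\lceil24\ln n/\delta\rceil$. We choose $M_1,\dots,M_\tau\in\mathcal K(4)$ in turn, and write

$$E_i=M_i-\tilde A,\qquad S_i=E_1+\dots+E_i .$$

Then $\|E_i\|\le4$, and a product with $S_i$ costs one query. Truncating the Taylor series of $e^{x/2}$ gives a polynomial $\pi$ of degree $O(\log n)$ with $\pi(x)^2\in(1\pm\delta)e^x$ for $|x|\le4\delta\tau$.

In round $i$, draw a fresh $n\times k$ matrix $G$ with independent $N(0,1/k)$ entries. Compute $Z_\pm=\pi(\pm\delta S_{i-1})G$ and the two numbers $\operatorname{tr}(Z_\pm^\top\tilde AZ_\pm)$. Let $M_i$ be any member of $\mathcal K(4)$ with the same two traces. One exists, namely $\tilde A$.

Take $k=C(s\log n+\log(1/\zeta))$. By the Gaussian subspace embedding bound and a union bound, with probability at least $1-\zeta$ the map $G^\top$ preserves squared norms within a factor $1\pm\delta$ on the images of all $\binom ns$ subspaces under $\pi(\pm\delta S_{i-1})$. On this event, with $Y_\pm=\exp(\pm\delta S_{i-1})$,

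$$\operatorname{tr}(Z_\pm^\top MZ_\pm)\in(1\pm3\delta)\operatorname{tr}(MY_\pm)\qquad\text{for all }M\in\mathcal K(4).$$

Applying this to $M_i$ and $\tilde A$, and rounding the resulting constant $24$ up, gives

$$|\operatorname{tr}(E_iY_\pm)|\le25\delta\operatorname{tr}Y_\pm.\tag{4}$$

The Golden–Thompson inequality now yields

$$\operatorname{tr}e^{\pm\delta S_i}\le\operatorname{tr}\big(Y_\pm(I\pm\delta E_i+\delta^2E_i^2)\big)\le(1+41\delta^2)\operatorname{tr}Y_\pm .$$

Hence $\|S_\tau/\tau\|\le\ln n/(\delta\tau)+41\delta\le1/8$. The average $\bar M$ of the $M_i$ thus lies between $\tilde A/2$ and $3\tilde A/2$, and $P'=P^{1/2}\bar MP^{1/2}$ is the required refinement. Its cost is $O(k\log^2n)$, which is $\tilde O(s)$ for inverse-polynomial $\zeta$.

*Deterministic refinement.* Now $\tilde A$ may have $r$ eigenvalues outside $[1/4,4]$, anywhere in $[1/K,K]$. We must prevent their size from affecting the cost, and their number from multiplying from level to level. For the first purpose we measure the resolvent $R_A=(I+\tilde A)^{-1}$, whose norm is at most 1. Let $\mathcal R=\{(I+M)^{-1}:M\in\mathcal K(K)\}$.

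**Lemma 3.** *For every $k\ge1$ there is a matrix $G\in\{\pm1\}^{n\times k}$, depending only on $P,s,K,k$, such that for all $R,R'\in\mathcal R$,*
$$\|(R-R')G\|_F\le2\quad\Longrightarrow\quad\|R-R'\|_F^2\le\rho^2:=\frac{Csn\log^3(nK)}k .$$

Take $k=\lceil\sqrt{sn}\rceil$, so that $\rho^2=\tilde O(\sqrt{sn})$. Selecting $G$ requires no queries. Computing

$$R_AG=P^{1/2}(P+A)^{-1}P^{1/2}G$$

amounts to solving $k$ linear systems with matrix $(P+A)/2$. This matrix also has at most $r$ eigenvalues outside $[1/4,4]$ relative to $P$. Lemma 1 with $\eta=(nk)^{-1/2}$ therefore gives $R_AG$ to Frobenius error 1, using $\tilde O(k+r)$ queries. Choose any $R\in\mathcal R$ for which $RG$ is within 1 of the computed matrix. By Lemma 3, $\|R-R_A\|_F\le\rho$.

For the second purpose we clip while inverting. Let $\phi(x)$ be $1/x-1$ clipped to $[1/4,4]$, and set

$$B=\phi(R),\qquad P'=P^{1/2}BP^{1/2}.$$

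The matrix $\phi(R_A)$ is $\tilde A$ with its eigenvalues clipped, so $\tilde A-\phi(R_A)$ has rank at most $r$. The function $\phi$ is 25-Lipschitz on $(0,1]$, and a scalar Lipschitz function has the same constant on symmetric matrices in the Frobenius norm. Thus $\|\phi(R_A)-B\|_F\le25\rho$, and at most $(200\rho)^2$ eigenvalues of this difference exceed $1/8$ in magnitude. Consequently

$$\tilde A=B+E+Z,\qquad\|E\|\le1/8,\qquad\operatorname{rank}Z\le r+(200\rho)^2,$$

with $E$ and $Z$ symmetric. Since $B\succeq I/4$, we have $B/2\preceq B+E\preceq3B/2$. Each positive eigenvalue of $Z$ can push at most one relative eigenvalue above this range, and each negative one at most one below. So $P'^{-1}A$ has at most $r+\tilde O(\sqrt{sn})$ eigenvalues outside $[1/2,2]$.

The exceptional eigenvalues therefore accumulate additively. Also $P/4\preceq P'\preceq4P$, so $K$ grows by at most a factor 8 per level and stays polynomial. The whole continuation costs $\tilde O(\sqrt{sn})$ queries and ends with $r=\tilde O(\sqrt{sn})$.

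**Theorem 1.** *The upper bounds in (1) and (2) hold.*

*Proof.* By Proposition 1, the deterministic construction costs $\tilde O(\sqrt{sn}+\sqrt{\mu/\epsilon})$ in total. By Lemma 2, the choices $\mu=\epsilon$ and $\mu=\sqrt{\kappa n\epsilon}$ give the fourth and third terms of (1). Since $\operatorname{tr}H\le n$, the trivial metric $P=\mu I$ has $r\le n/\mu$, and $\mu=n^{2/3}\epsilon^{1/3}$ gives the second term. If one of these values of $\mu$ exceeds $\kappa$, the corresponding term exceeds $\sqrt{\kappa/\epsilon}$, which BOOM attains.

The randomized construction costs $\tilde O(s+\sqrt{\mu/\epsilon})$. The choices $\mu=\epsilon$ and $\mu=\kappa^{2/3}\epsilon^{1/3}$ give (2). To bound the expected error, run it with accuracy $\epsilon/2$ and total failure probability $\epsilon/\kappa$. Return $\mathbf 0$ if a step is undefined or the budget runs out, and otherwise return the better of $\mathbf 0$ and the output. By (3), failures contribute at most $\epsilon\|\mathbf w^*\|^2/2$. $\square$

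*Logistic loss.* The randomized construction also serves BOOM's other loss, through box-constrained Newton steps [7].

**Corollary 1.** *Let $\mathcal F$ be the logistic loss on $\kappa$-sparse examples with $|x_{i,j}|\le1$ and $L_j\ge\frac14\sum_ix_{i,j}^2$. Suppose a minimizer satisfies $\|\mathbf w^*\|_\infty\le D$ for a known $D\ge1$. Then $\tilde O(\kappa^2D)$ queries suffice for expected error $\epsilon\sum_jL_jw_j^{*2}$, where $\tilde O$ also hides powers of $\log(2D)$.*

*Proof.* A displacement $\mathbf d$ changes $\nabla^2\mathcal F$ by a factor within $e^{\pm\kappa\|\mathbf d\|_\infty}$. Gradient differences therefore give Hessian products to any prescribed accuracy. The randomized refinement tolerates sufficiently small errors if the traces are matched up to those errors, because (4) has slack $\delta\operatorname{tr}Y_\pm\ge n^{-O(1)}$.

Let $f=\mathcal F+\frac\epsilon2\sum_jL_jw_j^2$. At any $\mathbf w$, we can thus use $\tilde O(\kappa)$ queries to find $P$ with $P/2\preceq\nabla^2f(\mathbf w)\preceq2P$. For $\|\mathbf d\|_\infty\le1/\kappa$ this gives

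$$\tfrac1{12}\|\mathbf d\|_P^2\le f(\mathbf w+\mathbf d)-f(\mathbf w)-\langle\nabla f(\mathbf w),\mathbf d\rangle\le3\|\mathbf d\|_P^2 .$$

Minimize the upper model plus the penalty over such $\mathbf d$, staying in $[-D,D]^n$. Let $\mathbf w^\circ$ minimize $f+\lambda_1\|\cdot\|_1$ over this box, and put $\mathbf d^\circ=(\mathbf w^\circ-\mathbf w)/(2\kappa D)$. The model decrease at $\mathbf d^\circ/36$ is at least $1/36$ of the true decrease at $\mathbf d^\circ$. By convexity, each step removes at least a fraction $1/(72\kappa D)$ of the gap.

Inequality (3) remains valid in the rescaled coordinates and bounds the initial gap. Hence $O(\kappa D\log(\kappa/\epsilon))$ steps suffice. Failures are handled as in Theorem 1. $\square$

## 5 Lower Bounds

We take $\lambda_1=0$ throughout this section.

*Deterministic methods.* Let $J$ be the $T\times T$ tridiagonal matrix with

$$\mathbf a^\top J\mathbf a=a_1^2+\sum_{i<T}(a_i-a_{i+1})^2+a_T^2 .$$

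We would like to hide this chain along dense orthonormal directions $U=[\mathbf u_1,\dots,\mathbf u_T]$. Sparse examples cannot in general produce $UJU^\top$. They can do so, up to a small ridge term, once we add curvature on the orthogonal complement. The added curvature must be *exactly* isotropic, or it could reveal the hidden directions.

**Lemma 4.** *Let $p,q,\ell$ be positive integers with $q-1\le p/2$ and $2\ell p\le\kappa$, and put*
$$\theta=\Big(\frac{q-1}p\Big)^{\ell},\qquad\beta=\frac qp\sum_{i=0}^{\ell-1}\Big(\frac{q-1}p\Big)^i\le\frac{2q}p .$$
*Suppose the orthonormal columns of $U$ form consecutive groups of $q$, and different groups are supported on disjoint blocks of coordinates. Then*
$$H_U=U(J+4\theta I)U^\top+4\beta(I-UU^\top)\in\mathcal C_\kappa .$$

For example, $p=q=\ell=1$ shows that $UJU^\top+4(I-UU^\top)$ arises from 2-sparse examples whenever the $\mathbf u_i$ have disjoint supports, however large.

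Consider a deterministic method with queries $\mathbf w_1,\dots,\mathbf w_t$ and output $\mathbf w_{t+1}$. Suppose the parameters of Lemma 4 also satisfy

$$q\le t,\qquad\theta\le1/(100t^2),\qquad5t\max\{4t,p\}\le qn.\tag{5}$$

Let $T$ be the least multiple of $q$ that is at least $2t+3$, so $T\le5t$. By (5) there is room for $T/q$ disjoint blocks of size $b=\max\{4t,p\}$.

Every subspace of $\mathbb R^b$ of codimension at most $b/2$ contains a unit vector whose entries are at most $\sqrt{2/b}$ in magnitude. Indeed, an extreme point of its intersection with $[-1,1]^b$ has at least $b/2$ entries equal to $\pm1$, and we can normalize it. Call such a unit vector *flat*. If all columns of $U$ are flat, then

$$(H_U)_{jj}\le6\cdot2q/b+4\beta\le20q/p .$$

We announce $L_j=20q/p$ for all $j$.

Choose a flat $\mathbf u_1$ in the first block. When $\mathbf w_i$ arrives, choose a flat $\mathbf u_{i+1}$ in its block, orthogonal to $\mathbf w_1,\dots,\mathbf w_i$ and to the earlier members of its group. After the output, choose the remaining columns in the same way, orthogonal to all $t+1$ points. Each choice faces at most $t+q\le b/2$ constraints. The objective is

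$$\mathcal F(\mathbf w)=\tfrac12\mathbf w^\top H_U\mathbf w-\langle\mathbf u_1,\mathbf w\rangle+c_0,\qquad c_0=\tfrac12\mathbf e_1^\top(J+4\theta I)^{-1}\mathbf e_1 .$$

It equals $\frac12\|\mathbf w-\mathbf w^*\|_{H_U}^2$ for $\mathbf w^*=U(J+4\theta I)^{-1}\mathbf e_1$. By Lemma 4, it is the squared loss of a $\kappa$-sparse dataset with labels $\langle\mathbf w^*,\mathbf x_i\rangle$. The vector $U^\top\mathbf w_i$ is supported on its first $i$ entries. The $i$th answer therefore depends only on $\mathbf w_i$ and $\mathbf u_1,\dots,\mathbf u_{i+1}$, so the construction is consistent.

The minimum of $\frac12\mathbf a^\top J\mathbf a-a_1$ over vectors supported on the first $k$ entries is $-\frac12+\frac1{2(k+1)}$. The vector $\mathbf a^\circ=J^{-1}\mathbf e_1$ has entries $1-i/(T+1)$, so $\|\mathbf w^*\|^2\le\|\mathbf a^\circ\|^2\le T/3\le5t/3$. Comparing the output with $U\mathbf a^\circ$,

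$$\mathcal F(\mathbf w_{t+1})-\mathcal F(\mathbf w^*)\ge\frac1{2(t+2)}-\frac1{2(T+1)}-\frac{2\theta T}3\ge\frac1{20t}\ge\frac p{700\,qt^2}\sum_jL_jw_j^{*2}.\tag{6}$$

**Theorem 2.** *Suppose a deterministic method always finds an $\epsilon$-solution with $t\ge1$ queries. Let $\ell_0=\lceil\log_2(100n^2)\rceil$.*

*(a) If $20t\max\{t,\kappa\}\le n$, then $\epsilon\ge\kappa/(2100t^2)$.*

*(b) If $t^2\le\kappa n/(160\ell_0)$, then $\epsilon\ge(c/\ell_0)\min\{\kappa/t^2,\ n/t^3,\ \kappa n/t^4\}$.*

*Proof.* For (a), apply (6) with $q=\ell=1$ and $p=\lfloor\kappa/2\rfloor\ge\kappa/3$, so that $\theta=0$.

For (b), suppose first that $\kappa<2\ell_0$. Then $t^2\le n/80$, so $p=q=\ell=1$ satisfies (5), and $p/q\ge\kappa/(2\ell_0)$. Otherwise take

$$\ell=\ell_0,\qquad q=\lceil20t^2/n\rceil,\qquad p=\min\{\lfloor\kappa/(2\ell_0)\rfloor,\ \lfloor qn/(5t)\rfloor\}.$$

The hypothesis implies $t\le n/20$, so $q\le t$. It also gives

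$$p\ge\min\{\kappa/(4\ell_0),\,4t\}\ge40t^2/n\ge2(q-1).$$

Thus $\theta\le2^{-\ell_0}$, and the conditions of Lemma 4 and (5) hold. Finally $p/q\ge(c/\ell_0)\min\{\kappa,\ n/t,\ \kappa n/t^2\}$, and (6) gives the claim. $\square$

Part (a) matches BOOM's guarantee up to a constant, including its factor $\kappa$.

*Randomized methods.* We use the Wishart ensemble and the conditioning argument of [6]. Following the residual directly avoids the logarithmic loss in their reduction from eigenvalue estimation.

**Lemma 5.** *Let $t\ge1$ and $d=2t+3$. For every randomized method with $t$ queries there is a least squares instance in dimension $d$, with $L_j=Cd$ and $\|\mathbf w^*\|^2\le Cd$, on which the expected error is at least $c$.*

If $d\le\kappa$, replace every feature by $\lfloor\kappa/d\rfloor$ identical copies, and pad with unused features. The examples are $\kappa$-sparse, and a query to the new instance is simulated by one query to the old. Splitting each weight evenly among its copies gives a minimizer with $\sum_jL_jw_j^{*2}\le2C^2d^3/\kappa$. This proves the following.

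**Theorem 3.** *If a randomized method always finds an $\epsilon$-solution with $t\ge1$ queries, and $2t+3\le\kappa$, then $\epsilon\ge c\kappa/t^3$.*

For $\epsilon\le1/4$ at least one query is necessary, as the instances $\frac12\|\mathbf w-\mathbf w^*\|^2$ show. Solving Theorem 2(b) for $t$ then gives the lower bound in (1) within a factor $O(\sqrt{\log n})$. Theorem 3 gives the lower bound in (2) within a constant. Together with Theorem 1, this establishes (1) and (2).

## 6 Conclusions

In BOOM, the sparsity $\kappa$ only sets a step size. We have shown that it also determines how much a dataset can hide from a gradient method. At high accuracy, regression with $\kappa$-sparse examples is as hard as dense regression in dimension about $\sqrt{\kappa n}$ for deterministic methods, and in dimension about $\kappa$ for randomized ones. We do not know whether the improved rates can be attained with memory linear in $n$, which is essential at BOOM's scale. The optimal rates for the logistic loss also remain open, as Corollary 1 has no matching lower bound.

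## Appendix

**Proof of Lemma 1.** We maintain a subspace $W$, initially $\{\mathbf 0\}$, on which products with $A$ are known. It is shared by all $k$ problems. Define a metric $B$ by

$$\|\mathbf z\|_B^2=\big(\|\mathbf z\|_A^2-\operatorname{dist}_A(\mathbf z,W)^2\big)+\operatorname{dist}_P(\mathbf z,W)^2.\tag{7}$$

The bracket is the squared $A$-norm of the $A$-orthogonal projection onto $W$, so $B$ is known. Also $A/K\preceq B\preceq KA$.

To solve a problem, start at $\mathbf z_0=\mathbf 0$ and iterate

$$\mathbf z_{i+1}=\arg\min_{\mathbf z}\ \langle A\mathbf z_i,\mathbf z\rangle+4\|\mathbf z-\mathbf z_i\|_B^2+h(\mathbf z).$$

Let $\mathbf d_i=\mathbf z_{i+1}-\mathbf z_i$. Nonexpansiveness of the proximal map gives

$$\|\mathbf d_{i+1}\|_B\le\|(I-B^{-1}A/8)\mathbf d_i\|_B .$$

With two products per step, we test whether $B/8\preceq A\preceq8B$ as forms on $V_i=\operatorname{span}\{\mathbf d_i,B^{-1}A\mathbf d_i\}$. If so, then $\|\mathbf d_{i+1}\|_B\le\frac{63}{64}\|\mathbf d_i\|_B$, because $B^{-1}A$ and its $B$-orthogonal compression to $V_i$ agree on $\mathbf d_i$.

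The vector $(A-8B)\mathbf d_i$ is a subgradient of the objective at $\mathbf z_{i+1}$. Strong convexity in the $A$-norm gives $\|\mathbf z_{i+1}-\mathbf z^*\|_A\le9\sqrt K\|\mathbf d_i\|_B$. Since $\mathbf z^*$ is a fixed point of the iteration, we also have

$$\|\mathbf d_0\|_B\le(1+K)\|\mathbf z^*\|_B\le2K^{3/2}\|\mathbf z^*\|_A .$$

Thus $O(\log(K/\eta))$ successful tests solve the problem.

A failed test supplies a vector $\mathbf v$, with $A\mathbf v$ known, such that $\|\mathbf v\|_A^2/\|\mathbf v\|_B^2\notin[1/8,8]$. By (7), $\mathbf v\notin W$, and

$$\sigma=\operatorname{dist}_A(\mathbf v,W)^2/\operatorname{dist}_P(\mathbf v,W)^2$$

also lies outside $[1/8,8]$. We add $\mathbf v$ to $W$ and restart the current problem.

To count the failures, let $\nu_j$ be the generalized eigenvalues of $(A,P)$ restricted to $W$. Adding $\mathbf v$ multiplies $\prod_j\nu_j$ by $\sigma$, by the formula for Gram determinants. By interlacing, $\sum_j\min\{\log(\nu_j/4),0\}$ never increases. Likewise $\Phi=\sum_j\max\{\log(\nu_j/4),0\}$ never decreases, and it never exceeds $r\log K$. A failure with $\sigma>8$ therefore raises $\Phi$ by at least $\log(\sigma/4)>\log2$, so there are at most $r\log_2K$ such failures. Exchanging $A$ and $P$ bounds the failures with $\sigma<1/8$. $\square$

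**Proof of Lemma 2.** We may assume $2\le s<\kappa$. Enclose the support of an example $\mathbf x$ in a set of size $\kappa$, and let $\mathbf x_S$ be the restriction of $\mathbf x$ to a uniformly random $s$-subset of it. Comparing entries shows that

$$\frac{\kappa(\kappa-1)}{s(s-1)}\,\mathbb E\,\mathbf x_S\mathbf x_S^\top=\mathbf x\mathbf x^\top+\frac{\kappa-s}{s-1}\operatorname{diag}(x_1^2,\dots,x_n^2).$$

Summing over the examples gives $H+\frac{\kappa-s}{s-1}\operatorname{diag}(H)\in\mathcal C_s$. The added diagonal is at most $\mu I$, and $\mathcal C_s$ contains every non-negative diagonal matrix. $\square$

**Proof of Lemma 3.** We use two published results.

(i) If $M=\sum_i\mathbf a_i\mathbf a_i^\top$ is $n\times n$ and $0<u<1$, then some non-negative reweighting $M'$ with $O(n/u^2)$ non-zero terms satisfies $(1-u)M\preceq M'\preceq M$ [3].

(ii) Let $\mathcal A=-\mathcal A$ be a set of matrices of Frobenius norm at most $d$. Let $N(\mathcal A,u)$ be its covering number in the operator norm, and suppose $\gamma\ge\int_0^\infty\sqrt{\log N(\mathcal A,u)}\,du$. For a uniformly random sign vector $\boldsymbol\xi$, [14, Theorem 1.4 and (2.1)] gives

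$$\mathbb E\sup_{X\in\mathcal A}\big|\|X\boldsymbol\xi\|^2-\|X\|_F^2\big|\le C(d\gamma+\gamma^2).$$

Take $M\in\mathcal K(K)$ and $u\le1/2$, and let $M'$ be as in (i). Since $(1-u)(I+M)\preceq I+M'\preceq I+M$, the two resolvents differ by at most $2u$ in the operator norm.

After absorbing its weight, each vector of $M'$ has norm at most $\sqrt K$ and lies in one of at most $n^s$ subspaces of dimension $s$. Round it to a net of mesh $cu^3/(n\sqrt K)$ in that subspace. This moves $M'$ by at most $u$, and hence moves its resolvent by at most $u$. Counting the rounded matrices gives

$$\log N(\mathcal R,u)\le C\,\frac{sn}{u^2}\log\frac{nK}u\qquad(0<u\le1).$$

The same bound, with a larger constant, holds for every subset of

$$\mathcal D=\{\alpha(R-R'):R,R'\in\mathcal R,\ 0\le\alpha\le1\}.$$

This set lies in the unit ball of the operator norm, so for $u<1/n$ we may instead use the volume bound $Cn^2\log(3/u)$. Hence $\gamma=C\sqrt{sn}\log^{3/2}(nK)\ge1$ bounds the entropy integral.

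Put $\rho=C'\gamma/\sqrt k$ and apply (ii) to $\{I_k\otimes D:D\in\mathcal D,\ \|D\|_F\le\rho\}$, with $d=\sqrt k\rho$. For a large enough constant $C'$, the right side of (ii) is at most $k\rho^2/2$. So some sign matrix $G$ satisfies $\|DG\|_F^2\ge k\rho^2/2>4$ for all $D\in\mathcal D$ with $\|D\|_F=\rho$. Since $\mathcal D$ is closed under shrinking, the same inequality holds when $\|D\|_F\ge\rho$. $\square$

**Proof of Lemma 4.** A coordinate $j$ on which $U$ vanishes contributes only $4\beta w_j^2$ to $\mathbf w^\top H_U\mathbf w$, so we discard all such coordinates.

Consider one block. Let $V$ be its $q$ orthonormal columns, with rows $\mathbf v_j$. On this block write $\mathbf a=V^\top\mathbf w$ and $\mathbf w_\perp=\mathbf w-V\mathbf a$. We estimate $\mathbf a$ by an unbiased, batched form of the randomized Kaczmarz iteration [20]. Start from $\mathbf z_0=\mathbf 0$. At each stage draw $p$ fresh independent indices $j_1,\dots,j_p$ with probabilities $\|\mathbf v_j\|^2/q$, and set

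$$\mathbf z_{i+1}=\mathbf z_i+\frac qp\sum_{m=1}^p\frac{w_{j_m}-\langle\mathbf v_{j_m},\mathbf z_i\rangle}{\|\mathbf v_{j_m}\|^2}\,\mathbf v_{j_m}.$$

Given $\mathbf z_i$, the mean of $\mathbf z_{i+1}$ is $\mathbf z_i+V^\top(\mathbf w-V\mathbf z_i)=\mathbf a$. Its total variance is

$$\frac{q\|\mathbf w-V\mathbf z_i\|^2-\|\mathbf a-\mathbf z_i\|^2}p=\frac qp\|\mathbf w_\perp\|^2+\frac{q-1}p\|\mathbf a-\mathbf z_i\|^2 .$$

Thus $\mathbf z_\ell$ is an unbiased estimate of $\mathbf a$ with total variance exactly $\theta\|\mathbf a\|^2+\beta\|\mathbf w_\perp\|^2$. For each outcome of the draws, it is a linear function of at most $\ell p$ coordinates of $\mathbf w$.

Now let $\mathbf a=U^\top\mathbf w$. Concatenate independent estimates from all blocks into $\hat{\mathbf a}$, and let $\hat{\mathbf a}'$ be an independent copy. For a group $g$, let $\Sigma_g$ be the covariance of $\hat{\mathbf a}_g$, and let $J_g\preceq4I$ be the corresponding diagonal block of $J$. Then

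$$\mathbb E\,\hat{\mathbf a}^\top J\hat{\mathbf a}=\mathbf a^\top J\mathbf a+\sum_g\operatorname{tr}(J_g\Sigma_g),$$

$$\tfrac12\sum_g\mathbb E\,\|\hat{\mathbf a}_g-\hat{\mathbf a}'_g\|^2_{4I-J_g}=\sum_g\operatorname{tr}\big((4I-J_g)\Sigma_g\big).$$

The right sides add up to

$$\mathbf a^\top J\mathbf a+4\theta\|\mathbf a\|^2+4\beta\|\mathbf w-U\mathbf a\|^2=\mathbf w^\top H_U\mathbf w .$$

The left sides are finite non-negative combinations of squares of linear forms in $\mathbf w$. Each form involves at most two block estimates, and hence at most $2\ell p\le\kappa$ coordinates. $\square$

**Proof of Lemma 5.** Let $W=X^\top X$, where $X$ is a $d\times d$ standard Gaussian matrix, and let $f(\mathbf w)=\frac12\mathbf w^\top W\mathbf w-w_1$. We present $f$ plus a fixed constant to the method. Fix its coins and count its output as one more query. We may assume that it learns $W\mathbf v_1,\dots,W\mathbf v_k$ for $k=t+1$ adaptively chosen orthonormal vectors, and that it outputs a point in their span.

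Let $V_i=\operatorname{span}\{\mathbf v_1,\dots,\mathbf v_i\}$. Let $\mathbf r_i\perp V_i$ be the negative gradient at the minimizer of $f$ over $V_i$, so that $\mathbf r_0=\mathbf e_1$. Let $S_i$ be the Schur complement of $W$ on $V_i^\perp$. The error of the output is at least $\frac12\mathbf r_k^\top S_k^{-1}\mathbf r_k$.

Given the first $i$ answers, $S_i$ is a Wishart matrix whose order and degrees of freedom both equal $m=d-i$. This follows by induction. By rotation invariance and the Bartlett decomposition,

$$S_i\mathbf v_{i+1}=\chi_m^2\mathbf v_{i+1}+\chi_m\mathbf g,$$

where the chi variable $\chi_m$, the standard Gaussian $\mathbf g\in V_{i+1}^\perp$ and the Wishart matrix $S_{i+1}$ are independent. The next answer reveals only $\chi_m$ and $\mathbf g$. Eliminating the new direction gives

$$\mathbf r_{i+1}=\mathbf r_i-\frac{\langle\mathbf r_i,\mathbf v_{i+1}\rangle}{\chi_m^2}S_i\mathbf v_{i+1}=\|\mathbf r_i\|\,(\alpha\mathbf e-\beta\mathbf g/\chi_m).$$

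Here $\alpha^2+\beta^2=1$, and $\alpha,\beta$ and the unit vector $\mathbf e\in V_{i+1}^\perp$ are determined by the past.

Weighting the law of $\chi_m$ by $1/\chi_m$ turns it into that of $\chi_{m-1}$. By rotation invariance, $\|\alpha\chi_{m-1}\mathbf e-\beta\mathbf g\|$ is distributed as $\|\alpha\mathbf g'-\beta\mathbf g\|$ for an independent Gaussian $\mathbf g'$, that is, as $\chi_{m-1}$. Hence $\mathbb E\|\alpha\mathbf e-\beta\mathbf g/\chi_m\|$ does not depend on $(\alpha,\beta)$, and taking $\beta=0$ shows that it equals 1. The second moment is $\alpha^2+\beta^2\frac{m-1}{m-2}\le\frac{m-1}{m-2}$. Therefore

$$\mathbb E\|\mathbf r_k\|=1,\qquad\mathbb E\|\mathbf r_k\|^2\le\frac{d-1}{d-k-1}=2 .$$

By the Paley–Zygmund inequality, $\|\mathbf r_k\|\ge1/2$ with probability at least $1/8$. Given the answers, $\mathbf r_k^\top S_k^{-1}\mathbf r_k$ is distributed as $\|\mathbf r_k\|^2/\chi_1^2$, and $\Pr(\chi_1^2\le1)>2/3$. So the error is at least $1/8$ with probability at least $1/12$.

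It remains to normalize the instance. We have $W_{jj}\sim\chi_d^2$ and $(W^{-1})_{11}\sim1/\chi_1^2$. Splitting off the first coordinate gives

$$W^{-1}\mathbf e_1=(W^{-1})_{11}\,(1,\,-W_{22}^{-1}W_{21}),$$

where $\|W_{22}^{-1}W_{21}\|^2$ is distributed as $\chi_{d-1}^2/\chi_2^2$. For a large enough constant $C$, the event

$$\max_jW_{jj}\le Cd,\qquad(W^{-1})_{11}\le C,\qquad\|W^{-1}\mathbf e_1\|^2\le Cd$$

therefore has probability at least $23/24$. On this event $f+C/2$ is non-negative. It is then the squared loss of the rows of $X$, suitably labeled, together with one example that has no active features. Off the event we extend the method's behavior arbitrarily.

With probability at least $1/24$, the event holds and the error is at least $1/8$. Averaging over the coins, some $W$ in the event gives expected error at least $1/192$. $\square$
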